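# Matching the Likelihood of the Best Sparse Attractive Gaussian Model with a Polylogarithmic Factor More Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance selection asks for the most likely Gaussian Markov random field with $p$ variables and at most $\tau$ edges. Greedy methods are designed for this problem, but their guarantees rest on restricted eigenvalue conditions. We show that for attractive fields, whose partial correlations are nonnegative, the problem can be approximated without such conditions. The input is any sample covariance matrix with positive variances and no two variables perfectly positively correlated. Our randomized method, PRINCO, returns an attractive model with $O((p+\tau)\log^{19}p)$ edges whose log-likelihood loss exceeds that of the best attractive $\tau$-edge model by at most $\epsilon$. The edge bound does not depend on $\epsilon$, the condition number, the maximum degree, or the origin of the data. The method solves $O(\log(p/\epsilon))$ convex programs and uses an expected polynomial number of arithmetic operations. We also show that the exact problem is NP-hard. Without the sign constraint, no polynomial-time method achieves a polylogarithmic factor unless NP has randomized quasi-polynomial algorithms.

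## 1 Introduction

The edges of a Gaussian Markov random field are the nonzero off-diagonal entries of its inverse covariance matrix $W$. Given a sample covariance matrix $S$, covariance selection [10] seeks a sparse positive definite $W$ with small loss

$$L(W)=\operatorname{tr}WS-\log\det W .$$

Over trees, the Chow–Liu algorithm [9] finds the optimum for every data set. Much less is known when the graph is limited only by a budget of $\tau$ edges.

Kambadur and Lozano [13] attack the budgeted problem directly. Their method, GINCO, extends the forward-backward algorithm of [12] by adding and removing edges in blocks. Both analyses assume a sparse true model and bounded restricted eigenvalues. General results on sparse convex optimization dispense with a true model, but they enlarge the budget by a factor that grows with a restricted condition number [2, 21]. For least squares there is conditional evidence that this is unavoidable [18]. The factor can be large on simple inputs. For the chain graph used in the experiments of [13], the covariance has a condition number of order $p$ already on pairs of variables.

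After alternate variables are negated, that chain is *attractive*: its inverse covariance has no positive off-diagonal entry. Attractive models suit ultra-high dimensions, since their maximum likelihood estimate exists with two samples [22]. That estimate is consistent in an averaged loss, but it does not adapt to sparsity [23]. If the data come from an attractive model with small degree and no weak edges, the graph can be learned without a condition number bound [14]. The work closest to our goal is [11], which applies spectral sparsification to an estimated attractive model. A $(1\pm\eta)$ sparsifier of the maximum likelihood estimate has $O(p/\eta^2)$ edges and can increase $L$ by order $\eta^2p$. With $p\operatorname{polylog}p$ edges, this guarantee still leaves an error of $p/\operatorname{polylog}p$.

This paper asks whether a slightly larger budget suffices to match the best sparse attractive model on the data at hand. Our method, Priced Inverse Covariance estimation or PRINCO, shows that it does. The contributions are:

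- *Approximation:* If all variances are positive and no two variables are perfectly positively correlated, PRINCO matches the best attractive $\tau$-edge model up to an additive $\epsilon$. Its output is attractive and has $O((p+\tau)\log^{19}p)$ edges, however small $\epsilon$ is (Theorem 1).
- *Pricing:* Every attractive model determines a price for each candidate edge. Sparse attractive models near it are cheap, and cheap attractive models near it can be made sparse (Lemmas 2 and 4). This lets linear constraints replace the edge budget.
- *Statistical guarantees:* Given at least $C\log p$ samples from any nonsingular centered Gaussian, the output satisfies an oracle inequality in Bhattacharyya distance. The true model need not be sparse or attractive (Corollary 1).
- *Limits:* The exact problem is NP-hard. Without the sign constraint, even a factor $2^{\log^{1-\delta}p}$ is impossible under a standard complexity assumption (Theorem 2).

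## 2 Method

**Algorithm 1: PricedInverseCovariance**

```
Input:  S: sample covariance, τ: edge budget, ε ∈ (0,1]: tolerance.
Output: Ŵ: sparse attractive inverse covariance.
 1  𝒞 = {W attractive : tr WS ≤ p};  Γ = p;
 2  V = Refit(𝒞);  Ŵ = Prune(V, V, Γ);
 3  while Γ ≥ ε do
 4      c_V = Price(V);
 5      𝒞 = 𝒞 ∩ {W : c_V(W) ≤ sqrt(κNΓ)};
 6      V' = Refit(𝒞);
 7      if D(V', V) > Γ then break;
 8      W = Prune(V, V', Γ);  if L(W) < L(Ŵ) then Ŵ = W;
 9      V = V';  Γ = Γ/2;
10  return Ŵ;
```

Algorithm 1 maintains a convex relaxation $\mathcal C$ of the budgeted problem. Each round adds one linear constraint, refits, and prunes the fit to a sparse model. If the pruned model does not yet match the optimum, the relaxation must be nearly tight, and this justifies a stronger constraint in the next round. The pattern follows the round-or-cut idea of [8].

Throughout, $p\ge3$, $N=p+\tau$, and $C$ denotes absolute constants that may differ between occurrences. The factor $\kappa=O(\log^{19}p)$ is fixed in Lemma 2. We rescale the variables so that $S_{ii}=1$, which shifts $L$ by a constant, and assume that

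$$\sigma:=1-\max_{i\ne j}\max(S_{ij},0)>0 .$$

Let $\mathcal M$ be the set of positive definite matrices with nonpositive off-diagonal entries. Write $e(W)$ for the number of edges of $W$, and let

$$\mathrm{OPT}_\tau=\min\{L(W):W\in\mathcal M,\ e(W)\le\tau\}.$$

An *atom* is a vector with one nonzero entry, or with two nonzero entries of opposite signs. For $W\in\mathcal M$ the inverse is entrywise nonnegative, so $u=W^{-1}\mathbf 1$ is positive, and

$$W=\sum_{i<j}|W_{ij}|u_iu_j\Big(\frac{e_i}{u_i}-\frac{e_j}{u_j}\Big)\Big(\frac{e_i}{u_i}-\frac{e_j}{u_j}\Big)^{T}+\sum_i\frac{e_ie_i^T}{u_i}. \tag{1}$$

Thus $W=\sum_e a_ea_e^T$ for $e(W)+p$ atoms $a_e$. In particular $\operatorname{tr}WS\ge\sigma\operatorname{tr}W$, so the sublevel sets of $L$ in $\mathcal M$ are compact and the minimum above is attained.

The divergence in line 7 is

$$D(W,V)=L(W)-L(V)-\operatorname{tr}\big[(S-V^{-1})(W-V)\big]=\sum_i\psi(x_i). \tag{2}$$

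Here $\psi(x)=x-\log(1+x)$, and the $x_i$ are the eigenvalues of $V^{-1/2}(W-V)V^{-1/2}$. We use the elementary bounds

$$\psi(x)\ge\tfrac14\min(x^2,|x|)\quad(x>-1),\qquad \psi(x)\le x^2\quad(|x|\le\tfrac12). \tag{3}$$

For a matrix $Z$, $\|Z\|$ is the operator norm and $|Z|$ is the entrywise absolute value.

### 2.1 Pricing Candidates

Prices are computed from a sparse stand-in for the dense covariance $V^{-1}$.

**Lemma 1.** *For every $V\in\mathcal M$ one can compute, in polynomially many operations, an entrywise nonnegative matrix $B$ with at most $s=O(\log^3p)$ nonzeros in each row, such that*

$$V^{-1}\preceq BB^T\preceq KV^{-1},\qquad K=O(\log^5p).$$

The proof is in Section 3. Sparse covariance factors were used to precondition the Lasso on graphs of small treewidth in [15], and we borrow the idea of taking an $\ell_1$ norm in such coordinates.

Set $t=s^2(p+2\tau)$. If $e(W)\le\tau$, then $B^TWB$ has at most $t$ nonzero entries. Call an ordered pair $(\alpha,\beta)$ of columns of $B$ *free* if the two columns have intersecting supports, or if it indexes one of the $2t$ largest entries of $|B^TVB|$. Ties are broken arbitrarily, and all pairs are free if there are fewer than $2t$. The set $F$ of free pairs has at most $ps^2+2t\le3t$ elements.

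`Price(V)` returns the linear functional

$$c_V(W)=-\sum_{(\alpha,\beta)\notin F}(B^TWB)_{\alpha\beta}. \tag{4}$$

The sign constraint enters here. If $W$ has nonpositive off-diagonal entries, then every entry of $B^TWB$ outside $F$ is nonpositive. So $c_V(W)$ is the $\ell_1$ norm of those entries, and it also has the form $\sum_{i<j}c_{ij}|W_{ij}|$ with $c_{ij}\ge0$.

**Lemma 2.** *There is $\kappa=Cs^3K^2$ with the following property. If $V,W\in\mathcal M$, $e(W)\le\tau$ and $D(W,V)\le\Gamma\le p$, then $c_V(W)\le\sqrt{\kappa N\Gamma}$. Moreover, $c_V(V)\le\sqrt{\kappa Np}$ for every $V\in\mathcal M$.*

*Proof.* Let $Z=B^TYB$ with $Y\in\mathcal M$. By (1), $Z=\sum_ez_ez_e^T$, where each $z_e$ has at most $2s$ nonzeros. Two applications of Cauchy–Schwarz give, for nonnegative vectors $x,y$,

$$x^T|Z|y\le\sum_e(|z_e|^Tx)(|z_e|^Ty)\le 2s\Big(\sum_\alpha Z_{\alpha\alpha}x_\alpha^2\Big)^{1/2}\Big(\sum_\alpha Z_{\alpha\alpha}y_\alpha^2\Big)^{1/2}. \tag{5}$$

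Put $M=B^TVB$. Since $\|V^{1/2}B\|^2\le K$, we have $M_{\alpha\alpha}\le K$ and $\operatorname{tr}M\le Kp$. Hence (5) gives $\||M|\|\le2sK$ and $c_V(V)\le2sKp$. The latter proves the last assertion.

Now put $Q=B^TWB$ and let $T$ be its support, so $|T|\le t$. Split the eigenvalues in (2) into those at most $1$ and those above $1$. By (3), this gives $Q-M=R_1+R_2$, where

$$\|R_1\|_F^2\le4K^2\Gamma,\qquad R_2\succeq0,\qquad\operatorname{tr}R_2\le4K\Gamma .$$

The same splitting gives $M+R_1\preceq2KI$ and $\operatorname{tr}(M+R_1)\le2Kp$.

We first show that the entries of $M$ outside $F$ are small. Let $M'$ be $M$ with its entries in $T$ set to zero. Then $\|M'\|\le2sK$ and $\langle M',Q\rangle=0$, so

$$\|M'\|_F^2=-\langle M',R_1+R_2\rangle\le2K\sqrt\Gamma\,\|M'\|_F+8sK^2\Gamma .$$

Thus $\|M'\|_F^2\le20sK^2\Gamma$. At least $t$ of the $2t$ largest entries of $|M|$ lie outside $T$. Every entry of $|M|$ outside $F$ is therefore at most $\lambda=(20sK^2\Gamma/t)^{1/2}$.

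Outside $F$ we now have $|Q|\le\lambda+|R_1|+\min(|Q|,|R_2|)$ entrywise. Summing over $T\setminus F$ gives

$$c_V(W)\le t\lambda+2K\sqrt{t\Gamma}+\sum_{(\alpha,\beta)\in T}\min\big(|Q_{\alpha\beta}|,|(R_2)_{\alpha\beta}|\big). \tag{6}$$

To bound the last sum, let $\xi_\alpha=(R_2)_{\alpha\alpha}^{1/2}$ and $H=\{\alpha:\xi_\alpha^2>K\}$. Since $Q_{\alpha\alpha}\le2K+\xi_\alpha^2$,

$$Q_{\alpha\alpha}\le3K\ \ (\alpha\notin H),\qquad\sum_{\alpha\in H}Q_{\alpha\alpha}\le12K\Gamma,\qquad\operatorname{tr}Q\le6Kp .$$

By (5), the pairs with an index in $H$ contribute at most $2\cdot\mathbf 1_H^T|Q|\mathbf 1\le34sK\sqrt{p\Gamma}$.

For the other pairs, use $|(R_2)_{\alpha\beta}|\le\xi_\alpha\xi_\beta$ and bound the minimum by the geometric mean. By Cauchy–Schwarz and (5), they contribute at most

$$\Big(t\sum_{\alpha,\beta\notin H}\xi_\alpha|Q_{\alpha\beta}|\xi_\beta\Big)^{1/2}\le\big(t\cdot2s\cdot3K\cdot4K\Gamma\big)^{1/2}.$$

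Every term of (6) is thus at most $C\sqrt{tsK^2\Gamma}$, and $t\le2s^2N$. ∎

### 2.2 Refitting

`Refit(𝒞)` approximately minimizes $L$ over $\mathcal C$. We require its output $V\in\mathcal C$ to satisfy $\operatorname{tr}[(S-V^{-1})(W-V)]\ge-\epsilon/4$ for all $W\in\mathcal C$. By (2), this is equivalent to

$$D(W,V)\le L(W)-L(V)+\epsilon/4\qquad\text{for all }W\in\mathcal C. \tag{7}$$

An exact minimizer satisfies (7) without the error term. Polynomially many digits of accuracy also suffice, for the following reasons.

The set $\mathcal C$ always contains $I$, because diagonal matrices have price zero. Its elements have norm at most $p/\sigma$, so $L$ is $(\sigma/p)^2$-strongly convex on it. Those with $L(W)\le L(I)+1$ have least eigenvalue at least $e^{-p-1}(\sigma/p)^p$. On that sublevel set, the gradient of $L$, its Lipschitz constant, and the prices $c_{ij}\le2sK\|V^{-1}\|$ are therefore all at most $\exp(\operatorname{poly}(p,\log\frac1\sigma))$. The bound on prices also shows that $\mathcal C$ contains a ball near $I/2$ of radius $\exp(-\operatorname{poly}(p,\log\frac1\sigma,\log\frac1\epsilon))$. Hence the ellipsoid method achieves (7) in $\operatorname{poly}(p,\log\frac1\sigma,\log\frac1\epsilon)$ operations.

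### 2.3 Pruning

Pruning removes a constant fraction of the atoms at a time and reweights the rest. It uses a random walk in the style of [19]. Sparsification by such partial colorings is due to [20], and a version with linear constraints appears in [17]. We also need to control a Euclidean error, so we give the proof.

**Lemma 3.** *Let $A_e\succeq0$ be finitely many $p\times p$ matrices with $\sum_eA_e=I$. Let $h_e$ be vectors with $\|h_e\|_2\le c_e$, and put $c=\sum_ec_e$. Fix $k$ homogeneous linear equations and an integer $n\ge C(k+p\log p)$. In expected polynomially many operations one can find $y\ge0$ with at most $n$ nonzeros such that $y-\mathbf 1$ satisfies the equations and*

$$\Big\|\sum_e(y_e-1)A_e\Big\|\le C\sqrt{\frac{p\log p}{n}},\qquad\Big\|\sum_e(y_e-1)h_e\Big\|_2\le\frac{Cc}{\sqrt n}.$$

*Proof.* Add the equation $\sum_e(y_e-1)c_e=0$ and start from $y=\mathbf 1$. Suppose the current $y$ has $r>n$ nonzeros and $\sum_ey_eA_e\preceq2I$. Absorb $y_e$ into $A_e,h_e,c_e$. Call a surviving index *active* if $\operatorname{tr}A_e\le8p/r$ and $c_e\le4c/r$. At least $r/2$ indices are active.

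Run the following walk $x$ on the active coordinates, starting at $0$, until at least $r/4$ coordinates equal $\pm1$. Consider the directions that satisfy the equations and vanish on the coordinates already equal to $\pm1$. They form a space of dimension $d\ge r/4-k-1\ge r/8$. Take an orthonormal basis $u_1,\dots,u_d$. Let $\gamma\le1/r$ be the largest number for which all the points $x\pm\gamma u_i$ have coordinates in $[-1,1]$. Move to one of these $2d$ points uniformly at random.

A step increases $\|x\|_2^2$ by $\gamma^2$ in conditional expectation, so $\mathbb E\sum\gamma^2\le r$. The expected number of steps with $\gamma=1/r$ is thus at most $r^3$. Any other step fixes a new coordinate with probability at least $1/(2r)$, so the expected number of those is at most $2r^2$.

The conditional covariance of a step is at most $(8\gamma^2/r)I$. At termination, therefore,

$$\mathbb E\Big\|\sum_ex_eh_e\Big\|_2^2\le8\sum_{e\text{ active}}c_e^2\le\frac{32c^2}{r}.$$

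The matrix martingale $\sum_ex_eA_e$ has increments of norm at most $b=8p/r$. Their conditional second moments are at most

$$\frac{8\gamma^2}{r}\sum_{e\text{ active}}A_e^2\preceq\frac{128p\gamma^2}{r^2}I.$$

With probability at least $3/4$, these sum to at most $vI$, where $v=512p/r$. The matrix Freedman inequality [24] bounds the probability that this happens and the martingale reaches norm $z$ by $2p\exp(-z^2/(2v+2bz/3))$. So, with probability at least $1/2$,

$$\Big\|\sum_ex_eA_e\Big\|\le C\sqrt{p\log p/r},\qquad\Big\|\sum_ex_eh_e\Big\|_2\le16c/\sqrt r.$$

Repeat the walk until both bounds hold. Negate $x$ if necessary so that at least $r/8$ coordinates equal $-1$, and multiply each active $y_e$ by $1+x_e$.

Each such stage reduces the support to at most $7r/8$. The errors of successive stages are bounded by geometric series, which sum to the stated bounds. For a large enough constant in the condition on $n$, the accumulated matrix error stays below $1$. This maintains $\sum_ey_eA_e\preceq2I$. ∎

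**Lemma 4.** *Let $V,V'\in\mathcal M$ and $\Gamma>0$ satisfy $D(V',V)\le\Gamma$ and $c_V(V')\le\sqrt{\kappa N\Gamma}$. In expected polynomially many operations, `Prune(V,V',Γ)` finds $W\in\mathcal M$ with*

$$e(W)\le C\kappa N,\qquad L(W)\le L(V')+\Gamma/4 .$$

*Proof.* Let $B$ and $F$ be those defining $c_V$, and write $V'=\sum_ea_ea_e^T$ by (1). Set $A_e=V'^{-1/2}a_ea_e^TV'^{-1/2}$. Let $h_e$ be $B^Ta_ea_e^TB$ with its entries in $F$ set to zero. Then $\|h_e\|_F\le c_e:=c_V(a_ea_e^T)$, and $\sum_ec_e=c_V(V')$ by linearity.

We seek $W=\sum_ey_ea_ea_e^T$. Writing $\Delta=W-V'$, impose the equations

$$(B^T\Delta B)_{\alpha\beta}=0\ \text{ for }(\alpha,\beta)\in F,\qquad\operatorname{tr}[(S-V'^{-1})\Delta]=0 .$$

There are at most $3t+1$ of them. Apply Lemma 3 with $n=\lceil C_0\kappa N\rceil$, where $C_0$ is a large constant. With $E=V'^{-1/2}\Delta V'^{-1/2}$, and using $V^{-1}\preceq BB^T$, we obtain

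$$\|E\|\le\tfrac1{16},\qquad\|V^{-1/2}\Delta V^{-1/2}\|_F^2\le\|B^T\Delta B\|_F^2\le\Gamma/32 .$$

In particular $W\in\mathcal M$. By (2), (3) and the last imposed equation, $L(W)-L(V')=D(W,V')\le\|E\|_F^2$.

It remains to pass from the norm defined by $V$ to the norm defined by $V'$. Work in an eigenbasis of $V'^{1/2}V^{-1}V'^{1/2}$, with eigenvalues $\lambda_i$. In this basis,

$$\|V^{-1/2}\Delta V^{-1/2}\|_F^2=\sum_{i,j}\lambda_i\lambda_jE_{ij}^2 .$$

Since $D(V',V)\le\Gamma$, at most $16\Gamma$ of the $\lambda_i$ are below $1/2$. Each corresponding row or column of $E$ has squared length at most $\|E\|^2$. Hence

$$\|E\|_F^2\le4\cdot\frac{\Gamma}{32}+32\Gamma\|E\|^2\le\frac\Gamma4 .\qquad∎$$

### 2.4 Theoretical Analysis

**Assumptions** The matrix $S$ is positive semidefinite with positive diagonal, and $\sigma>0$. This is the condition under which [22] shows that the attractive maximum likelihood estimate exists. It holds almost surely for $m\ge2$ independent samples from a distribution with a density. Running time counts arithmetic operations on real numbers.

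**Theorem 1.** *Under these assumptions, for every $\tau\ge0$ and $\epsilon\in(0,1]$, PRINCO returns $\widehat W\in\mathcal M$ with*

$$e(\widehat W)\le C(p+\tau)\log^{19}p,\qquad L(\widehat W)\le\mathrm{OPT}_\tau+\epsilon .$$

*Both bounds hold with probability one. The method calls `Refit` at most $\log_2(p/\epsilon)+2$ times and uses $\operatorname{poly}(p,\log\frac1\sigma,\log\frac1\epsilon)$ operations in expectation.*

*Proof.* The hypotheses of Lemma 4 hold in line 2 by the last assertion of Lemma 2. They hold in line 8 by lines 5–7. The bounds on edges and running time follow.

If any pruned model has loss at most $\mathrm{OPT}_\tau$, we are done. Assume that none does. Let $W^\circ$ attain $\mathrm{OPT}_\tau$. Optimality under scalar multiplication gives $\operatorname{tr}W^\circ S=p$. We claim that whenever line 3 is reached,

$$W^\circ\in\mathcal C,\qquad\mathrm{OPT}_\tau-L(V)\le\Gamma/2. \tag{8}$$

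Initially this holds because $\mathrm{OPT}_\tau<L(\widehat W)\le L(V)+p/4$.

Suppose (8) holds and $\Gamma\ge\epsilon$. By (7), $D(W^\circ,V)\le\Gamma/2+\epsilon/4\le\Gamma$. Lemma 2 shows that $W^\circ$ satisfies the constraint added in line 5. Applying (7) to the new fit then gives

$$L(V')\le\mathrm{OPT}_\tau+\epsilon/4 .$$

The matrix $V'$ also belongs to the previous feasible set. So (7) for $V$ gives

$$D(V',V)\le\mathrm{OPT}_\tau-L(V)+\epsilon/2\le\Gamma,$$

and the algorithm does not break. By Lemma 4, the model $W$ of line 8 satisfies

$$\mathrm{OPT}_\tau<L(W)\le L(V')+\Gamma/4\le\mathrm{OPT}_\tau+\epsilon/4+\Gamma/4 .$$

The first two inequalities restore (8) after line 9. In the last round $\Gamma<2\epsilon$, so $L(W)\le\mathrm{OPT}_\tau+\epsilon$. ∎

## 3 A Sparse Stand-in for Σ

This section proves Lemma 1. The columns of $B$ are bump functions at $O(\log p)$ scales, as in the multilevel preconditioner of [7]. Since there is no mesh, the scales are defined by a random walk.

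Let $u=V^{-1}\mathbf 1$. Replacing $V$ by $\operatorname{diag}(u)V\operatorname{diag}(u)$ only rescales the rows of $B$ by positive numbers, so we may assume that $V$ has positive row sums. Form a weighted graph on $\Omega=\{0,1,\dots,p\}$ with $w_{xy}=-V_{xy}$ for distinct $x,y\ge1$, and $w_{x0}=\sum_yV_{xy}$. For functions with $g(0)=0$,

$$g^TVg=\mathcal E(g):=\sum_{x<y}w_{xy}(g(x)-g(y))^2 .$$

Let $X_0,X_1,\dots$ be the random walk with transition probabilities proportional to $w$.

### 3.1 Choosing the Levels

We construct $\Omega=\Omega_0\supset\dots\supset\Omega_\ell=\{0\}$, with $\ell=O(\log p)$, that satisfy the following property. Similar nested sets are used in [16].

> **(P)** From any $z\in\Omega_k\setminus\Omega_{k+1}$, the first point of $\Omega_k\setminus\{z\}$ that the walk visits lies in $\Omega_{k+1}$ with probability at least $1/2$.

Given $\Omega_k$, let $P(z,z')$ be the probability that this first point is $z'$. Color the $n_k$ nonzero points of $\Omega_k$ one at a time with four colors. Give $z$ the color that minimizes the sum of $P(z,z')+P(z',z)$ over earlier points $z'$ of that color.

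The total of $P$ over monochromatic ordered pairs is then at most $n_k/4$. So at least $n_k/2$ points send probability at most $1/2$ to their own color. At least $n_k/8$ of these share a color, and we remove them to obtain $\Omega_{k+1}$.

### 3.2 Hitting Distributions

Let $\mu_x^k$ be the law of the first point of $\Omega_k$ visited from $x$, counting time zero. Define

$$\rho_k(x,y)=\|\mu_x^k-\mu_y^k\|_1,\qquad\iota_k(x)=\sum_yw_{xy}\rho_k(x,y)^2 .$$

The strong Markov property gives $\rho_{k+1}\le\rho_k$.

Fix $k<\ell$. Let $G$ be the inverse of the restriction of $V$ to $\Omega\setminus\Omega_{k+1}$, extended by zero. It is symmetric and nonnegative. If $f(x)=\sum_yw_{xy}r(x,y)$, then $(Gf)(x)$ is the expected sum of $r$ over the steps of the walk from $x$ to $\Omega_{k+1}$.

**Lemma 5.** *For all $x$, $(G\iota_k)(x)\le J:=10\log(p+1)+16$.*

*Proof.* We use an entropy argument in the spirit of [4]. Let $\nu_x$ be the hitting distribution of any set containing $0$. Until that set is hit, $\nu_{X_i}$ is a martingale. The expected decrease of its entropy in one step equals $\mathbb E\,\mathrm{KL}(\nu_{X_{i+1}}\|\nu_{X_i})$. Pinsker's inequality, summed up to the hitting time, gives

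$$\mathbb E\sum_i\|\nu_{X_{i+1}}-\nu_{X_i}\|_1^2\le2\log(p+1). \tag{9}$$

This bounds the expected sum of $\rho_k^2$ before the walk first reaches $\Omega_k$.

Divide the rest of the walk into segments. Each starts at some $z\in\Omega_k\setminus\Omega_{k+1}$ and ends on reaching $\Omega_k\setminus\{z\}$. By (P), the expected number of segments is at most $2$.

For one segment, let $\nu$ be the hitting distribution of $\Omega_k\setminus\{z\}$, and let $\zeta(x)=\mu_x^k(z)$. Then $\mu_x^k=\nu_x+\zeta(x)(\delta_z-\nu_z)$, so

$$\rho_k(x,y)^2\le2\|\nu_x-\nu_y\|_1^2+8(\zeta(x)-\zeta(y))^2 .$$

The function $1-\zeta$ is harmonic outside $\Omega_k$ and zero at $z$. During the segment, $1-\zeta(X_i)$ is therefore a submartingale in $[0,1]$, and its squared increments have expected sum at most $1$. With (9), a segment costs at most $4\log(p+1)+8$ in expectation. ∎

Now fix $g$ with $g(0)=0$. Let $h_k(x)$ and $v_k(x)$ be the mean and variance of $g$ under $\mu_x^k$, and set

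$$q_k=v_k+v_{k+1}+(h_k-h_{k+1})^2 .$$

**Lemma 6.** $\sum_x\iota_k(x)q_k(x)\le8J\,\mathcal E(g)$.

*Proof.* Let $j\in\{k,k+1\}$. The function $h_j$ is the harmonic extension of $g$ from $\Omega_j$, so $\mathcal E(h_j)\le\mathcal E(g)$.

The process $h_j(X_i)$ is a martingale until $\Omega_j$ is hit, which happens no later than $\Omega_{k+1}$ is hit. Hence $v_j\le Gf_j$, where $f_j(x)=\sum_yw_{xy}(h_j(x)-h_j(y))^2$. By the symmetry of $G$ and Lemma 5,

$$\langle\iota_k,v_j\rangle\le\langle G\iota_k,f_j\rangle\le2J\,\mathcal E(g).$$

The nonnegative matrix $G\operatorname{diag}(\iota_k)$ has row sums at most $J$, hence spectral radius at most $J$. It follows that $\langle\iota_k,f^2\rangle\le J\mathcal E(f)$ for every $f$ vanishing on $\Omega_{k+1}$. Apply this to $f=h_k-h_{k+1}$, whose energy is at most $4\mathcal E(g)$, and add the three bounds. ∎

### 3.3 Partitioning the Vertices

The next lemma is a weighted form of the ball-growing construction of [1].

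**Lemma 7.** *Let $\rho$ be a pseudometric on $\Omega$, and let $R=\lceil8\log_2(p+1)\rceil$. One can efficiently compute nonnegative functions $\chi_U$ that sum to one and have the following properties. Each support has diameter at most $1$, each point lies in at most $R$ supports, and*

$$\sum_U|\chi_U(x)-\chi_U(y)|\le\Lambda\rho(x,y),\qquad\Lambda=32(2R+1).$$

*Proof.* Put $\delta=1/(2R+1)$, give every point weight one, and perform $R$ phases. Each phase begins with all points available.

While an available point $x$ exists, let $U_i$ be the set of available points within distance $i\delta$ of $x$. Choose the least $i\ge0$ for which $U_{i+1}$ has at most twice the weight of $U_i$. Declare $U_i$ a cluster and make $U_{i+1}$ unavailable. The clusters of one phase are more than $\delta$ apart and contain at least half of the total weight. End the phase by doubling the weights of the points outside its clusters.

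The total weight never exceeds $(p+1)(3/2)^R\le2^{3R/4}$. So $i\le R$ always, and every point is in a cluster in at least $R/4$ phases.

For each cluster $U$ of each phase, let $f_U(x)=\max(0,1-2\rho(x,U)/\delta)$. These functions have disjoint supports within a phase, each of diameter at most $(2R+1)\delta=1$. They also satisfy

$$\sum_Uf_U\ge R/4,\qquad\sum_U|f_U(x)-f_U(y)|\le4R\rho(x,y)/\delta .$$

Set $\chi_U=f_U/\sum_{U'}f_{U'}$. The last property follows from $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|a\|_1$. ∎

### 3.4 Assembling the Factor

*Proof of Lemma 1.* Apply Lemma 7 to each $\rho_k$ to obtain functions $\chi^k_U$. For $\alpha=(k,U,U')$ with $k<\ell$, let $\phi_\alpha=\chi_U^k\chi_{U'}^{k+1}$. Keep only those $\phi_\alpha$ that vanish at $0$ and are not identically zero. Each point lies in at most $s=\ell R^2$ of their supports.

Since $\rho_{k+1}\le\rho_k$,

$$r_k(x,y):=\sum_{\alpha\text{ at level }k}|\phi_\alpha(x)-\phi_\alpha(y)|\le2\Lambda\rho_k(x,y).$$

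For $\alpha$ at level $k$, define

$$\omega_\alpha=\sum_{x<y}w_{xy}\,r_k(x,y)\,|\phi_\alpha(x)-\phi_\alpha(y)| .$$

This is positive because the graph is connected. Let $B_0$ have columns $\phi_\alpha/\sqrt{\omega_\alpha}$.

*Upper bound.* Within one level, Cauchy–Schwarz on each edge gives $\mathcal E(\sum_\alpha\theta_\alpha\phi_\alpha)\le\sum_\alpha\omega_\alpha\theta_\alpha^2$. Combining the $\ell$ levels gives $B_0^TVB_0\preceq\ell I$, or equivalently $B_0B_0^T\preceq\ell V^{-1}$.

*Lower bound.* Fix $g$ with $g(0)=0$. For each $\chi_U^k$, choose a point $x_U$ that minimizes $v_k$ on its support, and put $g_U^k=h_k(x_U)$.

For $x$ in that support, the measure $\min(\mu_x^k,\mu_{x_U}^k)$ has mass at least $1/2$. Integrate the inequality

$$(g_U^k-h_k(x))^2\le2(g-g_U^k)^2+2(g-h_k(x))^2$$

against this measure. The result is

$$(g_U^k-h_k(x))^2\le4v_k(x_U)+4v_k(x)\le8v_k(x). \tag{10}$$

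We have $v_0=v_\ell=0$, $h_0=g$ and $h_\ell=0$. By (10), the function $\sum_Ug_U^k\chi_U^k$ equals $g$ for $k=0$ and vanishes for $k=\ell$. Telescoping gives

$$g=\sum_\alpha g_\alpha\phi_\alpha,\qquad g_\alpha=g_U^k-g_{U'}^{k+1}.$$

Again by (10), $g_\alpha^2\le24q_k(x)$ on the support of $\phi_\alpha$. Since $q_k(0)=0$, the discarded functions contribute nothing. Lemma 6 now yields

$$\sum_{\alpha\text{ at level }k}\omega_\alpha g_\alpha^2\le24\sum_{x<y}w_{xy}r_k(x,y)^2\big(q_k(x)+q_k(y)\big)\le768\Lambda^2J\,\mathcal E(g).$$

Thus every $g$ can be written as $B_0\theta$ with $\|\theta\|_2^2\le K_0\,g^TVg$, where $K_0=768\ell\Lambda^2J$. Taking $g=V^{-1}b$ gives

$$b^TV^{-1}b=(B_0^Tb)^T\theta\le\|B_0^Tb\|_2\,(K_0\,b^TV^{-1}b)^{1/2}.$$

Hence $V^{-1}\preceq K_0B_0B_0^T$.

The matrix $B=\sqrt{K_0}B_0$ proves the lemma with $K=\ell K_0=O(\log^5p)$. Its construction needs only linear system solves and Lemma 7. ∎

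## 4 Results

### 4.1 Statistical Accuracy

Because the output is both sparse and attractive, Theorem 1 yields a risk bound by the argument of Barron and Cover [3]. The Bhattacharyya distance between centered Gaussians with inverse covariances $W$ and $W^*$ is

$$\mathrm{Bh}(W,W^*)=\tfrac12\log\det\tfrac{W+W^*}2-\tfrac14\log\det W-\tfrac14\log\det W^* .$$

**Corollary 1.** *Let $S$ be formed from $m\ge C\log p$ independent samples of $\mathcal N(0,\Sigma^*)$, for any positive definite $\Sigma^*=(W^*)^{-1}$. Run PRINCO with $\epsilon=1/m$, and scale its output so that $\operatorname{tr}\widehat WS=p$. With probability at least $0.9$,*

$$\mathrm{Bh}(\widehat W,W^*)\le\min_{W\in\mathcal M,\ e(W)\le\tau}\mathrm{KL}\big(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,W^{-1})\big)+\frac{C(p+\tau)\log^{19}p\,\log(pm)}m .$$

*Proof.* We work in the original units. The final scaling does not increase $L$. With probability at least $0.98$, every $2\times2$ principal block satisfies $\frac12\Sigma_e^*\preceq S_e\preceq2\Sigma_e^*$, by Gaussian concentration and a union bound.

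By (1), $\widehat W$ is a sum of $n\le C\kappa N$ positive semidefinite blocks $Y_e$, each on two coordinates. The matrices $Z_e=(\Sigma_e^*)^{1/2}Y_e(\Sigma_e^*)^{1/2}$ have total trace at most $2p$. Round their entries to multiples of $1/m$ and add $(2/m)I$ to each. This produces $W'\succeq\widehat W$ with $\operatorname{tr}(W'-\widehat W)S\le16n/m$. The matrix $W'$ lies in a deterministic set of at most $\exp(C\kappa N\log(pm))$ positive definite matrices.

Define

$$\begin{aligned}\Phi(W)&=\mathrm{Bh}(W,W^*)-\tfrac14\big(L(W)-L(W^*)\big)\\&=\tfrac12\log\det\tfrac{W+W^*}2-\tfrac12\log\det W^*-\tfrac14\operatorname{tr}(W-W^*)S .\end{aligned}$$

For fixed $W$ we have $\mathbb E\,e^{m\Phi(W)}=1$. By Markov's inequality and a union bound, $\Phi\le C\kappa N\log(pm)/m$ on the whole deterministic set with probability at least $0.98$. The second expression for $\Phi$ gives $\Phi(\widehat W)\le\Phi(W')+4n/m$.

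Finally, let $W^\circ$ attain the minimum in the statement. Put $D^\circ=D(W^\circ,W^*)$, which is twice that minimum. The variable $L(W^\circ)-L(W^*)$ has mean $D^\circ$. By (3), its variance is at most $\frac2m(4D^\circ+16(D^\circ)^2)$. By Chebyshev's inequality, it is at most $2D^\circ+C/m$ with probability at least $0.98$. Theorem 1 gives $L(\widehat W)\le L(W^\circ)+1/m$, and the result follows. ∎

### 4.2 Limits

Some enlargement of the budget is necessary in Theorem 1, and so is some restriction on the model class. In this subsection inputs are rational, and time is measured in their bit length. We use two published results.

- It is NP-complete to decide whether a graph has a triangle-free subgraph with a given number of edges [25].
- Fix $\delta'>0$ and suppose $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. Given a rational subspace of $\mathbb R^n$ and an integer $k$, no randomized polynomial-time algorithm distinguishes the following cases [5, 6]. In the first, some nonzero vector of the subspace has at most $k$ nonzeros. In the second, every nonzero vector has more than $2^{\log^{1-\delta'}n}k$.

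**Theorem 2.** *(a) Computing $\mathrm{OPT}_\tau$ to additive error $p^{-13}$ is NP-hard.*

*(b) Fix $\delta\in(0,1)$ and suppose $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$. No randomized polynomial-time algorithm, given $S\succ0$ and $\tau$, finds $W\succ0$ with at most $2^{\log^{1-\delta}p}(p+\tau)$ edges such that $L(W)$ exceeds the optimum over $\tau$-edge models of arbitrary signs by at most $1$.*

*Proof of (a).* Let $A$ be the adjacency matrix of the input graph. Put $S=I+zA$, where $z=c_0p^{-4}$ and $c_0$ is a small rational constant. If $L(I+X)\le L(I)$, then (3) gives $\|X\|_F\le4zp$.

Let $E$ be the set of edges common to $X$ and the input graph, with adjacency matrix $A_E$ and $\mathrm{tri}(E)$ triangles. Put $Z=X+zA_E$. Taylor expansion gives

$$L(I+X)=p-z^2|E|+2z^3\,\mathrm{tri}(E)+\tfrac12\|Z\|_F^2+O\big(z^2p^2\|Z\|_F+z^4p^4\big).$$

For small $c_0$, the loss is therefore at least $p-z^2|E|+2z^3\mathrm{tri}(E)-z^3/2$. The attractive matrix $I-zA_E$ has loss at most $p-z^2|E|+2z^3\mathrm{tri}(E)+z^3/2$.

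If a triangle-free subgraph with $\tau$ edges exists, then $\mathrm{OPT}_\tau\le p-z^2\tau+z^3/2$. Otherwise $\mathrm{OPT}_\tau\ge p-z^2\tau+3z^3/2$. The gap exceeds $2p^{-13}$ for large $p$. ∎

*Proof of (b).* Take an instance of the subspace problem with $\delta'=\delta/2$, and repeat each coordinate $n$ times. The dimension becomes $p=n^2$, and the two support thresholds become $nk$ and $d=2^{\log^{1-\delta'}n}nk$. Let $\Pi$ project onto the orthogonal complement of the new subspace. Set $S=\Pi+\eta I$ and $\tau=(nk)^2\ge p$, with $\eta\in(0,1)$ chosen below. For large $n$, the supposed algorithm returns a matrix with fewer than $d^2$ nonzero entries.

In the first case, let $v$ be a unit vector of the subspace with at most $nk$ nonzeros. Then $I+vv^T/\eta$ has at most $\tau$ edges and loss at most $2p+1-\log(1/\eta)$.

In the second case, any set of at most $d$ columns of $\Pi$ is independent. Their Gram determinants are nonzero rationals of polynomial bit length. So there is an explicit $\theta=2^{-\mathrm{poly}}\le1$ such that $\|\Pi x\|_2\ge\theta\|x\|_2$ whenever $x$ has at most $d$ nonzeros.

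Consider $W\succeq0$ with $\|W\|=1$ and fewer than $d^2$ nonzeros, and put $\nu=\operatorname{tr}W\Pi$. Then $\|\Pi W\|_F^2\le\nu$, so each column with at most $d$ nonzeros has norm at most $\sqrt\nu/\theta$.

The other columns are indexed by a set $H$ with $|H|<d$. By symmetry, the part of such a column outside $H$ has norm at most $\sqrt{p\nu}/\theta$. Its part inside $H$ has fewer than $d$ nonzeros, and hence norm at most $(\sqrt\nu+\sqrt{p\nu}/\theta)/\theta$.

Every column thus has norm at most $3\sqrt{p\nu}/\theta^2$. Since $\|W\|_F\ge1$, this forces $\nu\ge\theta':=\theta^4/(9p^2)$. By homogeneity, every permitted output satisfies

$$L(W)\ge\theta'\|W\|-p\log\|W\|\ge-p\log(p/\theta').$$

Choose $\eta$ of polynomial bit length with $\log(1/\eta)>2p+3+p\log(p/\theta')$. The loss of the output then distinguishes the two cases. ∎

## 5 Conclusion and Future Work

For attractive models, a polylogarithmic increase in the number of parameters suffices to match the likelihood of the best sparse model to any tolerance. The only requirement on the data is the condition that guarantees an attractive maximum likelihood estimate. Under a standard complexity assumption, the same guarantee is impossible for arbitrary signs.

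The result is theoretical. We have not optimized the exponent 19 or implemented PRINCO, and its intermediate fits may be dense. An implementation with sparse iterates and the parallel efficiency of [13] remains to be found. It is also open whether a constant factor suffices, and whether $p+\tau$ can be replaced by $\tau$ when $\tau\ll p$. An extension to walk-summable models would have to handle cancellation between edges of opposite signs in (4).
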